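# Closed Loop Performance Guarantees for Active Inference in Diffusive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy measurement selection by mutual information earns at least half the reward of the best open loop schedule, but it has no such guarantee against the best closed loop controller. Williams, Fisher and Willsky conjectured that one may exist for diffusive processes. We prove such a guarantee and determine its size. It depends only on the product $\kappa$ of the memory of the process and the peak information of one measurement, and not on the horizon, the state space or the number of sensors. The worst case ratio of optimal to greedy reward is $1+\sqrt{2\kappa}+O(\kappa)$ for small $\kappa$, and $(1+o(1))e^{\kappa+1}$ for large $\kappa$. No polynomial time policy improves on either expression unless NP = RP. For a Gauss-Markov state of fixed dimension, the ratio is polynomial.

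## 1 Introduction

A controllable sensor usually sees the result of one measurement before it chooses the next. Planning optimally for this feedback is rarely feasible, so a common practice is to take whichever measurement currently has the largest mutual information (MI) with the state [2]. We ask how much reward this practice can lose.

Against open loop schedules the question is well understood. Submodularity gives a factor of $1-1/e$ for subset selection [3] and $1/2$ for sequential selection [1, 4, 5]. Williams, Fisher and Willsky [1] improved the latter to $1/(1+\alpha)$ for *diffusive* processes, in which only a fraction $\alpha$ of the information in an observation carries over to the next state. They also showed that the loss against the optimal closed loop controller is unbounded in general. They conjectured [1, Section 4.1] that diffusive processes may admit a closed loop guarantee, though a far weaker one.

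Later closed loop results rely on other structure. Feedback has no value in linear Gaussian models [6]. The guarantees of [7] need adaptive submodularity, which MI generally lacks, and those of [8] need independent outcomes. The closest result is that of Chen, Hassani, Karbasi and Krause [9]. It treats a static state and a fixed pool of tests, and its factor deteriorates with the number of states and with a noise parameter. Hardness results for optimal observation plans appear in [10].

We describe a problem by the *memory* $\lambda$ of the process and the *peak* $B$ of the sensors, and put $\kappa=\lambda B$. A Markov chain which contracts all information by a factor $\alpha$ per step has memory $\alpha/(1-\alpha)$. Let $R(\kappa)\ge1$ solve

$$\log R-1+1/R=\kappa. \tag{1}$$

For example, $R(0.1)\approx1.62$ and $R(1)\approx6.31$. Write $J^*$ for the optimal closed loop reward and $G$ for the closed loop greedy reward. We prove the following.

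* $J^*\le(1+\min\{\lambda,4\kappa\})R(\kappa)\,G$ (Theorem 1).
* $J^*\le(1+o(1))R(\kappa)\,G$ as $\kappa\to\infty$, uniformly over all problems (Theorem 2).
* For every $\kappa$, no factor below $R(\kappa)$ holds for the greedy heuristic, even for arbitrarily small $\lambda$. Unless NP = RP, none holds for any efficient policy (Theorem 3).

Since $R(\kappa)=1+\sqrt{2\kappa}+O(\kappa)$ near zero and $R(\kappa)\sim e^{\kappa+1}$ at infinity, these give the expressions in the abstract. Section 4 treats tracking models. It also shows why we make two additions to the setting of [1]: the conjecture fails without a restriction on the sensors, and it fails if contraction is required only of the available observations.

Logarithms are natural. We write $\varphi(s)=s\log s-s+1$, so that $D(\nu\|P)=\int\varphi(d\nu/dP)\,dP$. Two standard inequalities are used throughout. If $z$ is drawn from $W(\cdot|x)$, where the channel $W$ and a distribution $Q$ may both depend on $Y$, then

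$$I(x;z|Y)\le \mathrm E\,D(W(\cdot|x)\|Q). \tag{2}$$

The Donsker-Varadhan inequality states that

$$\mathrm E_\nu f\le D(\nu\|P)+\log \mathrm E_Pe^f. \tag{3}$$

## 2 A Closed Loop Performance Guarantee

The model is that of [1, Assumption 2], with the nodes numbered in the order visited.

**Assumption 1.** *The state $X=(x_1,\dots,x_L)$ has an arbitrary joint distribution on standard Borel spaces. At stage $t$ we choose a sensor $u_t$ from a finite set and observe $z_t\sim W_t^{u_t}(\cdot|x_t)$, with independent sensor noise. A policy chooses $u_t$ as a function of the history $h_t=(u_1,z_1,\dots,u_{t-1},z_{t-1})$. Its reward is $I(X;h_{L+1})=\sum_tI(x_t;z_t|h_t)$.*

The greedy heuristic maximizes the MI of the next observation conditioned on the value of its own history, which we denote by $g_t$.

**Definition 1.** *Let $Q_t^u$ be the prior distribution of the output of sensor $u$, and let $c_t^u(x)=D(W_t^u(\cdot|x)\|Q_t^u)$. The sensors have peak $B$ if $c_t^u(x)\le B$ for all $t,u,x$.*

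For instance, $z=f(x)+\mathcal N(0,I)$ has peak $B$ whenever $|f(x)-f(x')|^2\le2B$ for all $x,x'$. The prior reward of a sensor is $r_t^u=\mathrm E\,c_t^u(x_t)$. We put $r_t=\max_ur_t^u$ and $S=\sum_tr_t$.

Feedback helps by directing the policy toward a sensor for which $c_t^u(x_t)$ is unusually large. The next lemma limits this effect. It is a multiplicative version of the selection bias bound of Russo and Zou [11].

**Lemma 1.** *Let $0\le f(u,x)\le B$ and $\bar f(u)=\mathrm Ef(u,x)$. For any random index $U$ and any $\theta>0$,*

$$\mathrm Ef(U,x)\le\frac{e^\theta-1}{\theta}\,\mathrm E\bar f(U)+\frac B\theta I(x;U).$$

*Proof.* Apply Eq. (3) to $\theta f(u,\cdot)/B$, with $\nu$ the law of $x$ given $U=u$. Convexity gives $\log\mathrm Ee^{\theta f(u,x)/B}\le(e^\theta-1)\bar f(u)/B$. Average over $U$. □

Consider two stages of a diffusive chain. By Eq. (2) and Lemma 1, the second reward exceeds a multiple of $r_2$ by at most $(B/\theta)I(x_2;z_1)\le(\alpha B/\theta)I(x_1;z_1)$. The excess is thus a fraction of the reward already collected, and we can make that fraction small by increasing $\theta$. The following definition carries this accounting over to the whole horizon.

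**Definition 2.** *A record is any sequence $v_1,\dots,v_L$ with $I(X;v_{\le L})<\infty$ in which $v_t$ is drawn from a kernel depending only on $x_t$ and $v_{<t}$. Put $i_t=I(x_t;v_t|v_{<t})$ and $\ell_t=I(x_t;v_{<t})$. The process has memory $\lambda$ if every record satisfies*

$$\sum_t\ell_t\le\lambda\sum_ti_t=\lambda I(X;v_{\le L}).$$

Memory is a property of the process alone. The history of a policy is a record, and so is the joint history of two policies.

**Theorem 1.** *Under Assumption 1, with memory $\lambda$, peak $B$ and $\kappa=\lambda B$,*

$$J^*\le R(\kappa)\,S\le(1+\min\{\lambda,4\kappa\})\,R(\kappa)\,G.$$

*Proof.* Let a policy have reward $J$. By Eq. (2), $J\le\sum_t\mathrm E\,c_t^{u_t}(x_t)\le LB<\infty$. Since $I(x_t;u_t)\le I(x_t;h_t)$, Lemma 1 and Definition 2 give

$$J\le\frac{e^\theta-1}{\theta}S+\frac\kappa\theta J. \tag{4}$$

Take $\theta=\log R(\kappa)$, or let $\theta\to0$ if $\kappa=0$. By Eq. (1), $\theta-\kappa=1-1/R$, and Eq. (4) becomes $J\le RS$.

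For the second inequality we use the following result [12]: a channel contracts relative entropy by a factor of at most $\sup_{x,x'}\int(\sqrt{dW_x}-\sqrt{dW_{x'}})^2$. Squared Hellinger distance is at most relative entropy, so the triangle inequality through $Q_t^u$ bounds this factor by $4B$. Hence, for all input distributions $\nu$ and $P$,

$$D(\nu W_t^u\|PW_t^u)\le\min\{1,4B\}\,D(\nu\|P). \tag{5}$$

The output $z_t^u$ of a fixed sensor is independent of $g_t$ given $x_t$. Therefore

$$r_t^u=I(x_t;z_t^u|g_t)+I(g_t;z_t^u).$$

The first term is at most the expected greedy reward at stage $t$. By Eq. (5), the second is at most $\min\{1,4B\}I(x_t;g_t)$. Maximize over $u$, sum over $t$, and apply Definition 2 to the greedy history. □

The last step also applies to the fixed schedule which maximizes each $r_t^u$. That schedule has the same guarantee and requires only the marginals of the nodes.

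### 2.1 Processes with finite memory

**Proposition 1.** *(a) Let $X$ be a Markov chain such that $I(x_{t+1};V)\le\alpha I(x_t;V)$ whenever $V-x_t-x_{t+1}$ is Markov, where $\alpha<1$. Then $X$ has memory $\alpha/(1-\alpha)$.*

*(b) Suppose that every distribution $\nu$, with marginals $\nu_t$, satisfies $\sum_tD(\nu_t\|P_{x_t})\le K\,D(\nu\|P_X)$. Then $X$ has memory $K-1$.*

*Proof.* In (a), $\ell_1=0$ and $\ell_{t+1}\le\alpha I(x_t;v_{\le t})=\alpha(\ell_t+i_t)$. Sum over $t$. In (b), apply the hypothesis to the posterior given the whole record and average. This gives $\sum_t(\ell_t+i_t)\le\sum_tI(x_t;v_{\le L})\le K\sum_ti_t$. □

Condition (a) is the strong data processing inequality. It is preserved under products [13], so the guarantee does not degrade with the number of independently moving objects. It holds with $\alpha=\rho^2$, in every dimension $d$, for the stationary chain

$$x_{t+1}=\rho x_t+\sqrt{1-\rho^2}\,n_t,\qquad x_t,n_t\sim\mathcal N(0,I_d),\quad 0<\rho<1. \tag{6}$$

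This is the entropy form of Gaussian hypercontractivity [14].

Condition (b) covers fields on general graphs, and is known for spin systems as entropic independence [16]. A Gaussian field with covariance $\Sigma\preceq K\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{LL})$ satisfies $\mathrm E\prod_tf_t(x_t)\le\prod_t\|f_t\|_K$ for nonnegative $f_t$ [15, Theorem 1]. Taking $f_t=(d\nu_t/dP_{x_t})^{1/K}$ and applying Eq. (3) yields (b).

### 2.2 Removing the leading factor

For large $\kappa$, the factor in front of $R(\kappa)$ can be removed by comparing directly with the greedy posterior. The obstacle is that divergences from its predictions need not be bounded by $B$. We therefore modify those predictions.

**Lemma 2.** *Let $\Delta=D(Q'\|Q)<\infty$ and $0<\eta\le1$. There is a distribution $Q''$ such that every $W$ with $D(W\|Q)\le B$ satisfies*

$$D(W\|Q'')\le\min\{D(W\|Q'),(1+\eta)B\}+15\Delta/\eta.$$

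*Proof.* Put $s=dQ'/dQ$, $\psi=\min\{-\log s,\eta\}$ and $dQ''=e^{-\psi}dQ/Z$, where $Z$ normalizes. Pointwise,

$$(e^{-\eta}-s)_+\le\varphi(s)/\eta,\qquad \psi+s-1\le e\,\varphi(s),\qquad\psi^2\le4e\,\varphi(s). \tag{7}$$

The first follows from the tangent to $\varphi$ at $e^{-\eta}$. For $s\ge e^{-\eta}$, the second follows by comparing the second derivatives $1/s^2\le e/s$, since both sides vanish to first order at $s=1$. In the same range, the third follows from $|\log s|\le2\sqrt e\,|\sqrt s-1|$ and $\varphi(s)\ge(\sqrt s-1)^2$. As $s$ decreases below $e^{-\eta}$, the left sides of these two do not increase, while $\varphi$ does.

By Eq. (7), $\log Z\le\Delta/\eta$. As $e^{-\psi}\ge s$, we obtain $D(W\|Q'')\le D(W\|Q')+\Delta/\eta$.

We also have $D(W\|Q'')=D(W\|Q)+\mathrm E_W\psi+\log Z$. Apply Eq. (3) to $\psi/\eta$, and use $e^y-1\le y+y^2$ for $y\le1$:

$$\mathrm E_W\psi\le\eta B+\mathrm E_Q\psi+\mathrm E_Q\psi^2/\eta\le\eta B+5e\Delta/\eta.$$

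Since $1+5e<15$, the lemma follows. □

**Theorem 2.** *Under the assumptions of Theorem 1, for $0<\eta\le1$ and $\theta=1+(1+\eta)\kappa$,*

$$J^*\le\left(e^\theta+\theta+60\kappa\theta/\eta\right)G.$$

*With $\eta=e^{-\kappa/2}$, the factor is $e^{\kappa+1}+O(\kappa^2e^{\kappa/2})$ as $\kappa\to\infty$.*

*Proof.* Run the greedy heuristic and an arbitrary policy on the same $X$, with independent sensor noise. Let $h_t$ and $u_t$ refer to the latter. The joint reward $\bar J=I(X;g_{L+1},h_{L+1})\le2LB$ is at least the reward of that policy.

Let $Q'^u_t$ be the distribution of the output of sensor $u$ given $g_t$, and put

$$f_t(u,x)=\min\{D(W_t^u(\cdot|x)\|Q'^u_t),(1+\eta)B\},\qquad\Delta_t=D(Q'^{u_t}_t\|Q_t^{u_t}).$$

Apply Eq. (2) to the pair of observations at stage $t$, with a product reference distribution. For the greedy observation use its distribution given $g_t$. For the other, use the distribution supplied by Lemma 2. Then

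$$\bar J\le G+\sum_t\mathrm Ef_t(u_t,x_t)+\frac{15}\eta\sum_t\mathrm E\Delta_t. \tag{8}$$

Eq. (5) holds for every sensor, so $\mathrm E\Delta_t\le4B\,I(x_t;g_t)$. Hence $\sum_t\mathrm E\Delta_t\le4\kappa G$.

Conditioned on $g_t$, the mean of $f_t(u,x_t)$ for each fixed $u$ is at most the greedy reward at that stage. Moreover,

$$\sum_tI(x_t;u_t|g_t)\le\sum_tI(x_t;g_t,h_t)\le\lambda\bar J.$$

Applying Lemma 1 conditionally on $g_t$ therefore gives

$$\bar J\le\left(1+\frac{e^\theta-1}\theta+\frac{60\kappa}\eta\right)G+\frac{(1+\eta)\kappa}\theta\bar J.$$

Multiply by $\theta$ and rearrange. □

### 2.3 Other sensors and selection structures

A noiseless quantizer may have a very large peak. The next result shows that the greedy heuristic still gathers information at a positive rate whenever any policy does.

**Corollary 1.** *If $X$ has memory $\lambda$, every sensor has at most $q$ outputs, and $j=J^*/L>0$, then*

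$$G/L\ge\frac{j^{1+2\lambda}}{2e(1+\lambda)(2q)^{2\lambda}}.$$

*Proof.* In Eq. (2), use the reference proportional to $Q_t^u+(j/2)\,\mathrm{Unif}$. The divergence is at most $\min\{c_t^u(x),B'\}+j/2$, where $B'=\log(2q/j)$. Lemma 1 gives $J^*/2\le e^\theta S/\theta+\lambda B'J^*/\theta$. With $\theta=2\lambda B'+1$, this reads $J^*\le2e^\theta S$. Finally, the proof that $S\le(1+\lambda)G$ did not use the peak. □

For fields, the bound extends to subset selection, budgets and path constraints.

**Corollary 2.** *Assume condition (b) of Proposition 1 and peak $B$. Let a policy choose both nodes and sensors adaptively, visiting no node twice. Its reward is at most $K\,R((K-1)B)$ times the open loop reward of one of the observation sets it can select.*

*Proof.* Let $a_i$ be the history when node $i$ is selected, $u_i$ its sensor and $z_i$ the output. For an unvisited node, use the final history and a sensor with constant output. The reward is $J=\sum_iI(x_i;z_i|a_i)$. Condition (b) gives $\sum_iI(x_i;a_i,z_i)\le KJ$, so $\sum_iI(x_i;a_i)\le(K-1)J$. The argument of Eq. (4) then gives $J\le R((K-1)B)\,\mathrm E\sum_ir_i^{u_i}$. By (b) again, the prior rewards of any fixed set sum to at most $K$ times its joint reward. □

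## 3 Tightness of bound

For computational statements, a problem is given as a Bayesian network with explicit rational tables, together with its node marginals. The network may contain auxiliary variables.

**Theorem 3.** *Fix $\kappa>0$, $\lambda_0>0$ and $1\le A_0<R(\kappa)$. Consider finite problems with $\lambda B\le\kappa$ and $\lambda\le\lambda_0$.*

*(a) In some such problem, $J^*$ exceeds $A_0$ times both the greedy reward and the optimal open loop reward.*

*(b) Approximating $J^*$ within a factor $A_0$ is NP-hard. Unless NP = RP, no randomized polynomial time policy earns $J^*/A_0$ on every such problem.*

With Theorem 1, this makes $R(\kappa)$ the exact threshold as $\lambda_0\to0$, for every $\kappa$.

### 3.1 A lock that renews its key

In [1, Example 2], one observation tells us which sensor to use next. We make this recur, and arrange for each step of Eq. (4) to be nearly an equality.

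Choose a rational $A$ with $A_0<A<R(\kappa)$. By Eq. (1), $\varphi(A)/A<\kappa$. We can therefore fix an integer $n\ge2$ with

$$(1+1/n)\varphi(A)/A<\kappa,\qquad An/(n+1)>A_0. \tag{9}$$

All asymptotics in this section are for an integer $q\to\infty$. Put $\gamma=(A-1)/q$ and $T=\lceil q^{3/2}\rceil$.

The process consists of a *preamble*, followed by $T$ *lock nodes* numbered $1,\dots,T$. The preamble determines an auxiliary register $M_1$, uniform on $\mathbb Z_q^n$. Lock node $t$ has state $x_t=(p_t,k_t,y_t)$, generated as follows.

* Draw $p_t\in\{1,\dots,n\}$, $k_t'\in\mathbb Z_q$ and $y_t\in\mathbb Z_q^n$ uniformly, and $b_t\sim\mathrm{Bernoulli}(\gamma)$, all independently.
* Set $k_t=M_t[p_t]$ if $b_t=1$, and $k_t=k_t'$ otherwise.
* Call stage $t$ a *hit* if $k_t=M_t[p_t]$. On a hit, set $M_{t+1}=y_t$. Otherwise set $M_{t+1}=M_t$.

Given the past and $p_t$, a hit has probability $\epsilon=\gamma+(1-\gamma)/q\sim A/q$. Every $M_t$ and every $x_t$ is uniform.

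There is one sensor for each $u\in\mathbb Z_q^n$. It *fires* and outputs $y_t$ if $k_t=u[p_t]$, and otherwise outputs a blank. Its divergence $c_t^u$ is

$$B=(n+1)\log q$$

when it fires, and $-\log(1-1/q)\le2/q$ otherwise.

**Lemma 3.** *For every record of the whole process, the lock nodes satisfy $\sum_{t=1}^T\ell_t\le\lambda_qI(X;v)$, where $\lambda_qB\to(1+1/n)\varphi(A)/A$.*

*Proof.* The channel from $M_t[p_t]$ to $k_t$ maps a density $f\in[0,q]$, taken relative to the uniform distribution, to $1+\gamma(f-1)$. Put $f_0=q/\log^2q$.

For $f\ge f_0$, convexity gives $\varphi(1+\gamma(f-1))\le f\varphi(A)/q$, while $\varphi(f)\ge f(\log f_0-1)$. For $f\le f_0$, we have $\varphi(1+\gamma(f-1))\le\gamma^2(f-1)^2$, while $\varphi(f)\ge(f-1)^2/(2f_0)$. Thus the channel contracts divergence from the uniform distribution by the factor

$$\beta=\max\left\{\frac{\varphi(A)}{q(\log f_0-1)},\,2\gamma^2f_0\right\}\sim\frac{\varphi(A)}{q\log q}.$$

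Let $a_t=I(M_t;v_{<t})$, where $v_{<t}$ includes the record of the preamble. The variables $p_t$ and $y_t$ are fresh, and the coordinates of $M_t$ are independent, so

$$\ell_t\le\frac\beta n\sum_{p=1}^nI(M_t[p];v_{<t})\le\frac\beta na_t.$$

Given $v_{<t}$, the law of $M_{t+1}$ mixes the law of $M_t$ and the uniform law with weights $1-\epsilon$ and $\epsilon$. Convexity and data processing give

$$a_{t+1}=I(M_{t+1};v_{<t})+I(M_{t+1};v_t|v_{<t})\le(1-\epsilon)a_t+i_t.$$

Also, $a_1$ is at most the information recorded in the preamble. Hence $\sum_ta_t\le I(X;v)/\epsilon$, and we may take $\lambda_q=\beta/(n\epsilon)$. □

**Lemma 4.** *A policy that knows $M_1$ can earn $(1-o(1))An\sqrt q\log q$ from the lock. If $M_1$ is uniform given the history of the preamble, every policy earns at most $(1+o(1))(n+1)\sqrt q\log q$ from it.*

*Proof.* The sensor $u_t=M_t$ fires exactly on hits, and then reveals $M_{t+1}$. A policy that knows $M_1$ can therefore use it throughout, and earns at least $T\epsilon n\log q$.

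For the second claim, Eq. (2) bounds the reward at stage $t$ by $B\,\mathrm P(\text{fire})+2/q$. Also,

$$\mathrm P(\text{fire at }t)\le1/q+\gamma\,\mathrm P(u_t[p_t]=M_t[p_t]).$$

It suffices to show that the last probability is $o(1)$, uniformly in $t\le T$.

Call a hit *caught* if the sensor fires on it. Let $F_t$ be the event that $u_t[p_t]=M_t[p_t]$ and no earlier hit was caught. Suppose that $F_t$ occurs and that the last hit before $t$ was at stage $i\ge1$. Then stage $i$ is a hit, $b_j=0$ for $i<j<t$, and $\tilde u[p_t]=y_i[p_t]$. Here $\tilde u$ is the choice the policy would make at stage $t$ if it saw a blank at stage $i$ and the keys for $i<j<t$ were $k_j'$.

The vector $y_i$ is independent of $\tilde u$, $p_t$ and the first two conditions taken together. This case therefore has probability at most $\epsilon(1-\gamma)^{t-i-1}/q$. Similarly, with $M_1$ in place of $y_i$, the case of no earlier hit has probability at most $1/q$. Summing,

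$$\mathrm P(F_t)\le(1+\epsilon/\gamma)/q=O(1/q).$$

The first caught hit occurs at stage $t$ with probability $\epsilon\,\mathrm P(F_t)$. Consequently,

$$\mathrm P(u_t[p_t]=M_t[p_t])\le(1+\epsilon T)\,O(1/q)=O(q^{-1/2}).\qquad\square$$

### 3.2 The greedy heuristic

*Proof of Theorem 3(a).* Let the preamble be one node, holding $M_1$ and an independent uniform element of $\mathbb Z_q^{n+1}$. It has one sensor that reads each. The peak is $B$. By Lemma 3 and Eq. (9), the memory satisfies both restrictions for large $q$.

The greedy heuristic reads the longer vector, so the second claim of Lemma 4 applies to it. By Eq. (2), any open loop schedule earns at most $S\le B+T(B+2)/q$. Reading $M_1$ instead gives the first claim of Lemma 4. Both ratios are at least $An/(n+1)-o(1)>A_0$. □

### 3.3 Efficient policies

*Proof of Theorem 3(b).* Satisfiability is NP-complete when each variable occurs at most three times [17]. Given such a formula with $N$ variables, put $q=N^4$ and $m=\lceil\log^2q\rceil$. The preamble consists of $n$ independent copies of the following secret sharing scheme (cf. [18]), one for each coordinate of $M_1$.

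Give each clause $C$ an independent uniform secret $\xi_C\in\mathbb Z_q$. The coordinate of $M_1$ is $\sum_C\xi_C$. For each variable, form the vector of the at most three secrets of its clauses, and create the following nodes in order.

* There are $m$ *pad nodes*. Each holds an independent uniform vector of the same length, and has one sensor, which reads it.
* There is one *variable node*, holding the vector of secrets plus all $m$ pads. It has a sensor for each truth value, which reads the components belonging to the clauses that value satisfies.

These sensors have peak $3\log q\le B$. With auxiliary variables for partial sums, the whole problem has size polynomial in $N$.

*Memory.* A pad node is independent of all earlier nodes, so its $\ell_t$ is zero. Let $t$ be a variable node and $t'$ one of its pads. Let $Y$ collect the states before $t$ other than $x_{t'}$. The pad makes $x_t$ independent of $(Y,v_{<t'})$, and $v_{<t}$ is generated from $(Y,v_{\le t'})$. Hence

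$$\ell_t\le I(x_t;Y,v_{\le t'})=I(x_t;v_{t'}|Y,v_{<t'})\le i_{t'}.$$

Average this over the $m$ pads and use Lemma 3. The process has memory $\lambda_q+1/m$. Since $B/m\to0$, both restrictions hold for large $N$.

*Reward.* The preamble yields at most $nN(m+1)B=o(\sqrt q\log q)$. If the formula is satisfiable, a satisfying assignment reveals every secret, and hence $M_1$.

Suppose instead that the sensors chosen in each copy leave some clause unsatisfied. The likelihood of the history does not involve the secrets of those clauses, so $M_1$ is uniform given the history. For an unsatisfiable formula this always happens. By Lemma 4, the values of $J^*$ in the satisfiable and unsatisfiable cases are separated by a factor $An/(n+1)-o(1)>A_0$. This proves NP-hardness.

Finally, a sensor fires with probability at most $\epsilon$ after any history, so the expected reward from the lock is always $O(\sqrt q\log q)$. A policy that earns $J^*/A_0$ on a satisfiable formula must therefore choose a satisfying assignment, in some copy, with probability bounded away from zero. Simulating it on the preamble places satisfiability in RP. □

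## 4 Specialization to tracking

### 4.1 Diffusiveness along the greedy path

A random walk is diffusive relative to a tracker's uncertainty, although its prior variance grows without bound. Accordingly, [1, Eq. (7)] conditions on the greedy observations. That condition suffices in closed loop once it is required of an arbitrary observation $V$ of $x_t$.

**Theorem 4.** *Let $X$ be a Markov chain, and let $D(W_t^u(\cdot|x)\|W_t^u(\cdot|x'))\le B$ for all $t,u,x,x'$. Suppose that $\alpha<1$ and*

$$I(x_{t+1};V|g_t)\le\alpha I(x_t;V|g_t) \tag{10}$$

*whenever $V$ is independent of $x_{t+1}$ given $(x_t,g_t)$. Then $J^*\le(e^{\kappa+1}+\kappa)G$, where $\kappa=\alpha B/(1-\alpha)$.*

*Proof.* Run two policies as in Theorem 2, and let $\bar i_t$ be their joint reward at stage $t$. Take $V$ to be $h_{t+1}$ together with the greedy observation at stage $t$. Then

$$I(x_{t+1};h_{t+1}|g_{t+1})\le I(x_{t+1};V|g_t)\le\alpha\big(I(x_t;h_t|g_t)+\bar i_t\big).$$

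Thus $\sum_tI(x_t;h_t|g_t)\le\alpha\bar J/(1-\alpha)$. By convexity, $D(W_t^u(\cdot|x)\|Q'^u_t)\le B$. We can therefore use $Q'^u_t$ itself as the reference, and the last term of Eq. (8) disappears. Lemma 1 gives $(\theta-\kappa)\bar J\le(\theta+e^\theta-1)G$. Take $\theta=\kappa+1$. □

For a random walk with $\mathcal N(0,\sigma^2I)$ increments, Eq. (10) holds with $\alpha=P/(P+\sigma^2)$ if the distributions of $x_t$ given $g_t$ satisfy a logarithmic Sobolev inequality with constant $P$ [19]. The constant is normalized so that $\mathcal N(0,P)$ has constant $P$.

It is not enough to impose Eq. (10) on the available sensors only, as the next example shows. A related use of differences of independent symbols appears in [20].

**Example 1.** Fix $N\ge2$ and $K\ge3$, and let $\xi_1,\xi_2,\dots$ be independent fair bits. For $t<K$, let $x_t$ hold $\xi_1,\dots,\xi_t$ and $N+1$ private fair bits. We may read all the private bits, or read $\xi_t$ and $N-1$ of them. For $t\ge K$, let $x_t=(\xi_{t-K+1},\dots,\xi_t)$. Sensor $u\in\{0,1\}^{K-2}$ returns $\xi_{t-K+1}\oplus\xi_t$ if the middle bits equal $u$, and a fair coin otherwise. This is a Markov chain with peak $(N+1)\log2$.

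The greedy heuristic reads the private bits. For $t\ge K$, if $x_t$ is uniform given its history, the oldest bit makes every output independent of $x_{t+1}$. The state therefore stays uniform, and the heuristic earns $2^{2-K}\log2$ per stage. Eq. (10) holds for every available sensor with $\alpha=1/N$.

A policy that reads $\xi_1,\dots,\xi_{K-1}$ earns $\log2$ at every later stage. Over long horizons the ratio tends to $2^{K-2}$, which is unbounded for fixed $\alpha$ and peak.

### 4.2 Gauss-Markov states of fixed dimension

For an object in a space of fixed dimension, the guarantee is polynomial in the correlation time, however nonlinear the sensors are.

**Theorem 5.** *For the chain in Eq. (6), with $\tau=1/(1-\rho^2)$ and any sensors of peak $B$,*

$$J^*\le4\tau\left(52(1+B)\tau^3\right)^{d/2}G.$$

*Proof.* The memory is $\tau-1$, so $S\le\tau G$. Adjoin an unobserved state $x_0$, and fix a policy with reward $J$. Its choice $u_t$ is independent of $x_t$ given $x_{t-1}$. Put $\theta=2\tau(1+B)$ and $a^2=2d+8\tau\theta$. We split $\mathrm E\,c_t^{u_t}(x_t)$ according to whether $|x_t|\le a$.

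*Inside the ball.* The backward transition density is $p(y|x)=\mathcal N(y;\rho x,I/\tau)$. The contribution of the ball is

$$\int\sum_u\mathrm P(u_t=u|x_{t-1}=y)\int_{|x|\le a}p(y|x)\,c_t^u(x)\,P_{x_t}(dx)\,dy\le Cr_t,$$

where $C=\int\sup_{|x|\le a}p(y|x)\,dy$ is a Shtarkov integral [21]. Use $|y-w|^2\ge s|y|^2-\frac s{1-s}|w|^2$ with $1/s=1+a^2\tau/d$. This gives

$$C\le\big(e(1+a^2\tau/d)\big)^{d/2}\le\bar C:=\big(52(1+B)\tau^3\big)^{d/2}.$$

*Outside the ball.* For fixed $u$, let $f(x)=c_t^u(x)\mathbf 1\{|x|>a\}/B$ and $F(y)=\mathrm E[f(x_t)|x_{t-1}=y]$. Both take values in $[0,1]$. Their common mean satisfies

$$\bar f\le\mathrm P(|x_t|>a)\le2^{d/2}e^{-a^2/4}\le e^{-2\tau\theta}.$$

Nelson's inequality $\|F\|_2\le\|f\|_{1+\rho^2}$ [14] gives $\mathrm EF^2\le\bar f^{\,1+1/(2\tau)}\le e^{-\theta}\bar f$. Since $e^{\theta F}\le1+\theta F+e^\theta F^2$, it follows that

$$\log\mathrm Ee^{\theta F}\le(\theta+1)\bar f\le2\theta r_t/B.$$

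Apply Eq. (3) to the law of $x_{t-1}$ given $u_t$. The outside contribution is at most $2r_t+(B/\theta)I(x_{t-1};h_t)$.

Finally, $\sum_tI(x_{t-1};h_t)\le\sum_t(\ell_t+i_t)\le\tau J$. Adding the two contributions gives $J\le(\bar C+2)S+J/2$, and hence $J\le4\bar C\tau G$. □

In high dimension the exponential returns, even for this chain.

**Example 2.** In Eq. (6), reserve $q\ge2$ separate coordinates $e_{t,1},\dots,e_{t,q}$ for each stage $t$. Let $j_t$ index the largest of them at time $t$, and let $m$ be the expected maximum of $q$ standard normals. For $u\in\{1,\dots,q\}^{t-1}$, put

$$\Lambda_t^u=\sum_{i<t}\rho^{t-i}\langle x_t,e_{i,u_i}\rangle,\qquad w_t=\sum_{i<t}\rho^{2(t-i)}.$$

Sensor $u$ is *open* if $t\le\lceil\tau\rceil$ or $\Lambda_t^u\ge mw_t/2$. It reports $j_t$ if open, and an independent uniform symbol otherwise. Its peak is $\log q$, and its reward is $\log q$ times the probability that it is open.

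Let $\delta=e^{-m^2\lambda/16}$, where $\lambda=\tau-1$. For $t>\lceil\tau\rceil$ we have $w_t\ge\lambda/2$. Since $\Lambda_t^u\sim\mathcal N(0,w_t)$, a fixed sensor is then open with probability at most $\delta$.

For the true sequence $u=(j_1,\dots,j_{t-1})$, the coordinates in $\Lambda_t^u$ are independent, have means $\rho^{t-i}m$, and are 1-subgaussian by Gaussian concentration. Thus $\Lambda_t^u$ has mean $mw_t$ and variance proxy $w_t$, and this sensor is closed with probability at most $\delta$. Over $L=\lfloor1/(2\delta)\rfloor$ stages, the policy that feeds back its own outputs earns at least $(L/2)\log q$.

At each stage, add a decoy that reports the largest of $q$ further fresh coordinates. Let an independent coin open it, with the prior probability that the other sensors are open. If ties favor the decoy, the greedy heuristic always chooses it and earns at most $(\tau+2)\log q$. The ratio is at least $L/(2\tau+4)$.

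Since $m^2$ is of order $\log q$, this is exponential in $\lambda$ for binary sensors. For each fixed $\alpha=\rho^2>0$, it is unbounded as $q\to\infty$. Diffusiveness alone therefore gives no guarantee.

## 5 Conclusion

Diffusive processes observed through sensors of bounded peak admit a closed loop guarantee that is independent of the horizon and the state space. Its size is governed by $R(\kappa)$, which is exact in the limit of small memory and asymptotically exact at both ends of the range of $\kappa$. In those regimes, no efficient planner has a better worst case than the greedy heuristic unless NP = RP. The exact ratio at intermediate $\kappa$ with large memory remains open, as do the exact constant for Markov chains and the best degree in Theorem 5.

## References

[1] J.L. Williams, J.W. Fisher III, and A.S. Willsky, "Performance guarantees for information theoretic active inference," in *AISTATS*, 2007.

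[2] A.O. Hero III and D. Cochran, "Sensor management: Past, present, and future," arXiv:1109.2363, 2011.

[3] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," in *Uncertainty in AI*, 2005.

[4] M.L. Fisher, G.L. Nemhauser, and L.A. Wolsey, "An analysis of approximations for maximizing submodular set functions–II," *Mathematical Programming Study*, vol. 8, 1978.

[5] V. Tzoumas, N.A. Atanasov, A. Jadbabaie, and G.J. Pappas, "Scheduling nonlinear sensors for stochastic process estimation," arXiv:1609.08536, 2016.

[6] N. Atanasov, J. Le Ny, K. Daniilidis, and G.J. Pappas, "Information acquisition with sensing robots: Algorithms and error bounds," arXiv:1309.5390, 2013.

[7] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *JAIR*, vol. 42, 2011.

[8] D. Bradac, S. Singla, and G. Zuzic, "(Near) optimal adaptivity gaps for stochastic multi-value probing," arXiv:1902.01461, 2019.

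[9] Y. Chen, S.H. Hassani, A. Karbasi, and A. Krause, "Sequential information maximization: When is greedy near-optimal?" in *COLT*, 2015.

[10] A. Krause and C. Guestrin, "Optimal value of information in graphical models," *JAIR*, vol. 35, 2009.

[11] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *AISTATS*, 2016.

[12] O. Ordentlich and Y. Polyanskiy, "Strong data processing constant is achieved by binary inputs," *IEEE Trans. Information Theory*, vol. 68, 2022.

[13] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[14] E. Nelson, "The free Markoff field," *J. Functional Analysis*, vol. 12, 1973; L. Gross, "Logarithmic Sobolev inequalities," *American J. Mathematics*, vol. 97, 1975.

[15] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," arXiv:1306.2410, 2013.

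[16] N. Anari, V. Jain, F. Koehler, H.T. Pham, and T.-D. Vuong, "Entropic independence I," arXiv:2106.04105, 2021.

[17] C.A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Applied Mathematics*, vol. 8, 1984.

[18] J. Benaloh and J. Leichter, "Generalized secret sharing and monotone functions," in *CRYPTO*, 1988.

[19] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," in *COLT*, 2022.

[20] "Short-context prediction in continuous-state dynamical systems," arXiv:2612.21956, 2026.

[21] Y.M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, 1987.
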